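\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\fl}{\hat f_\lambda}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{A Runge Phenomenon in Adversarial Training:\\ Divergence of Analytic Kernel Regression at a Fixed Attack Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can overfit where standard training does not. This paper shows that for analytic kernels on the sphere, including the Gaussian kernel and the neural tangent kernel of an erf network, the damage is unbounded and requires no label noise. One isolated pair of nearby inputs with different labels forces the test error to infinity as the regularization vanishes or the training time grows. The same holds for data augmentation with bounded noise. For $n$ random inputs in dimension $p$, divergence occurs for attack radii up to order $(\log n/n)^{1/p}$ and stops at that order. On the same noiseless data, standard interpolation has stretched-exponentially small error. We locate the onset of divergence and show that earlier stopping prevents it. On the circle with disjoint attack sets, we find the limiting formula: the estimator converges to a step function below an explicit level of a Green function and diverges above it. This gives the exact exponents of the training loss and the test error.
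\end{abstract}

\section{Introduction}
Adversarial training \cite{madry} replaces the loss at each training input by its maximum over a ball of radius $\epsilon$. Data augmentation with noise replaces it by an average over the ball. Both are meant to make the fitted function more stable. Nevertheless, long adversarial training degrades test performance, and early stopping is an effective remedy \cite{rice}.

Zhang and Li \cite{ZL} proposed an explanation through kernel regression. They fix the data and let the radius $\epsilon$ and the ridge parameter $\lambda$ tend to zero together. For $\lambda\ll\epsilon^2$ they obtain interpolants whose gradient vanishes at every input. They compare these with the standard interpolant, finding a larger test error in two examples and, for a general kernel, a Lipschitz constant that is larger by a constant factor. They conjecture that higher derivatives also vanish as $\lambda$ decreases, so that the estimator may change substantially. They close by asking what happens when $\epsilon$ is not small relative to the data, and how $\lambda$ or the stopping time should be chosen.

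During training, the radius stays fixed and only the time grows. This paper studies that limit, which is not a perturbation of standard regression. An analytic function cannot equal different constants on two balls, and the attempt to approximate such plateaus ruins the fit away from them. The contributions are as follows.
\begin{itemize}
\item In every dimension, one isolated close pair with different labels makes the test error and the Lipschitz constant tend to infinity (Theorem~\ref{thm:pair}). This covers both losses, with either ridge regularization or gradient flow.
\item For random noiseless data, the critical radius has order $(\log n/n)^{1/p}$. For polynomially small radii, the growth exponent and the logarithm of the onset time are determined up to logarithmic factors for the standard analytic kernels (Theorem~\ref{thm:random}).
\item On the circle with disjoint attack sets, a single formula gives the limit, the region of divergence and the exact rates (Theorem~\ref{thm:circle}).
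\end{itemize}

\subsection{Existing works}
\textbf{Overfitting in adversarial training}
Besides \cite{ZL}, the closest noiseless result is that of Donhauser et al.\ \cite{donhauser}, who show that ridge regularization improves the robust risk of high-dimensional linear models. Fu and Wang \cite{fu} solve a kernel model of adversarial training in which long training returns to the standard solution. With the exact maximum over a ball, we find that it can move arbitrarily far from that solution. Other works show that interpolating \emph{noisy} labels harms the adversarial risk \cite{hao,pengyang,hou}, or makes the standard risk diverge with $n$ \cite{mallinar}. In our results the labels may be exact, $n$ stays fixed during training, and it is the clean test error that diverges. We know of no earlier result of this kind for adversarial training.

\textbf{Rates for adversarial and augmented regression}
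Error bounds are known for noise augmentation with early stopping or weight decay \cite{ding}, for perturbations in feature space \cite{ribeiro}, and for adversarial training over bounded shallow ReLU networks \cite{peng}. Peng \cite[Theorem 3(ii)]{peng} also observes that, for noiseless data and $n\epsilon^p=o(\log n)$, \emph{some} minimizer is suboptimal in the sup norm. Theorem~\ref{thm:random} concerns the function that training selects, and shows that it is unbounded.

\textbf{Approximation theory}
The role of Green functions in polynomial approximation goes back to Runge, Bernstein and Walsh \cite{walsh}; see \cite{fuchs} for sets with several components and \cite{plattedriscoll} for Gaussian interpolation. The proof of Theorem~\ref{thm:circle} adapts Walsh's construction and the maximum principle argument used for best approximants \cite{bss}. The principle that very fast convergence forces instability appears in \cite{ptk}. Lemma~\ref{lem:prop} is a standard type of propagation of smallness, in the spirit of \cite{kovrijkine}. The main new step is the local correction in the proof of Theorem~\ref{thm:pair}. It works in every dimension and needs no description of the minimizer on the other attack sets, which may overlap.

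\subsection{Outline of the paper}
Section~\ref{sec:background} defines the estimators and kernels. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:examples} works out special cases. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proof} contains the proofs.

\section{Background}\label{sec:background}
Let $\Sp\subset\mathbb R^{p+1}$ be the unit sphere, $p\ge1$, with geodesic distance $d$, closed caps $B(x,s)$ and uniform probability measure $\sigma$. The data are $(x_i,y_i)\in\Sp\times[-1,1]$ for $1\le i\le n$. Perturbed inputs stay on the sphere. For $0<\epsilon\le1$, let $B_i=B(x_i,\epsilon)$ and let $\nu_i$ be the uniform probability measure on $B_i$. The training loss is $\calL=\frac1n\sum_i\ell_i$, where
\[
\ell_i(f)=\max_{x\in B_i}(y_i-f(x))^2\quad\text{(adversarial)}
\qquad\text{or}\qquad
\ell_i(f)=\int(y_i-f)^2\,d\nu_i\quad\text{(augmented)}.
\]
Standard regression is the case $\epsilon=0$, with $\nu_i$ the point mass at $x_i$.

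Let $\calH$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $K$. For either loss, $\fl$ denotes either of the following:
\begin{itemize}
\item the minimizer of $\calL(f)+\lambda\|f\|_\calH^2$;
\item the gradient flow $\dot f_t\in-\partial\calL(f_t)$ in $\calH$, started at $f_0=0$ and stopped at time $t=1/\lambda$.
\end{itemize}
The three theorems hold for all four estimators. Given a target with $|f^*|\le1$ and a distribution $\mu$ whose density with respect to $\sigma$ is bounded above and away from zero, the test error is $\MSE(f)=\int(f-f^*)^2d\mu$.

\textbf{Background on RKHS and notations}
We take $K(x,x')$ to be a function of $\langle x,x'\rangle$. If $\alpha_j$ is its eigenvalue on spherical harmonics of degree $j$, and $f_{(j)}$ is the component of $f$ of that degree, then $\|f\|_\calH^2=\sum_j\|f_{(j)}\|_{L^2(\sigma)}^2/\alpha_j$.

\begin{assumption}[Analytic kernel]\label{ass}
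There is a continuous function $\psi$ on $[0,\infty)$, with $\psi(s)/s$ nondecreasing and at least $1$, such that $c\,e^{-C\psi(j)}\le\alpha_j\le Ce^{-c\psi(j)}$ for all $j\ge0$.
\end{assumption}

This assumption is in force except in Section~\ref{sec:finite}. The \emph{effective degree} $k=k(\lambda)$ is defined by
\[
\psi(k)=\log(1/\lambda).
\]
Thus $\lambda\le e^{-k}$, and $k\to\infty$ as $\lambda\to0$. We always take $\lambda$ small enough that $k\ge2$.

If $K=\sum_ja_j\langle x,x'\rangle^j$ with $a_j\ge0$, the Funk--Hecke formula gives $c3^{-j}a_j\le\alpha_j\le\sum_{l\ge j}a_l$. This verifies the assumption in the following cases.
\begin{itemize}
\item The Gaussian kernel $e^{-\gamma\|x-x'\|^2}$ has $\log(1/\alpha_j)=j\log j+O(j)$. We take $\psi(s)=s\log(e+s)$, so that $k\sim\log t/\log\log t$.
\item The kernels $(1+\gamma\|x-x'\|^2)^{-\beta}$ with $\beta,\gamma>0$ have $\psi(s)=s$ and $k=\log t$.
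\item The neural tangent kernel of a two-layer erf network with standard Gaussian weights and hidden biases is $\frac2\pi\arcsin\frac{2v}5+\frac4\pi v(25-4v^2)^{-1/2}$, where $v=1+\langle x,x'\rangle$. It also has $\psi(s)=s$.
\end{itemize}
The positive constants $c,C$ may change from line to line, while numbered constants are fixed. They depend only on $p$ and $K$, and in Theorem~\ref{thm:random} also on $\mu$ and $f^*$. In Theorem~\ref{thm:circle} everything except $\lambda$ is fixed.

\section{Main result}\label{sec:main}
\subsection{Deterministic result in every dimension}
The first theorem needs two inputs that are much closer to each other than to the rest. The remaining labels are arbitrary, and the remaining attack sets may overlap.

\begin{thm}[An isolated pair forces divergence]\label{thm:pair}
There are constants $c_0,C_0,c>0$ with the following property. Let $0<3\epsilon\le h\le1$, and put $\eta=h/\log(h/\epsilon)$. Suppose that
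\[
y_1\ne y_2,\qquad C_0\epsilon\le d(x_1,x_2)\le c_0\eta,\qquad d(x_i,\{x_1,x_2\})\ge h\quad(i\ge3).
\]
Then, whenever $\eta k\ge C_0\log(2n/|y_1-y_2|)$,
\[
\sigma\big\{x:|\fl(x)|\ge e^{c\eta k}\big\}\ge c\eta^p .
\]
In particular, $\MSE(\fl)\to\infty$ as $\lambda\to0$.
\end{thm}

The measure $c\eta^p$ does not shrink during training. The Lipschitz constant also diverges, because $\calL(\fl)\le1$ implies that $|\fl|\le2$ somewhere. For the erf network kernel, the test error grows at least like the power $t^{c\eta}$ of the training time.

\textbf{Outline of the proof}
The estimator is nearly a polynomial of degree $O(k)$. If it has moderate size, a short Taylor expansion describes it near the pair. The empty region around the pair lets us extend this expansion to a polynomial of small RKHS norm that cancels the residual on $B_1$ and is negligible on every other $B_i$. Since the estimator is nearly stationary, its residual on $B_1$ must already be extremely small. Analyticity then forces it to be close to $y_1$ at $x_2$. By symmetry it is also close to $y_2$ there, which is impossible.

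\subsection{Random noiseless data}
\begin{thm}[Critical radius and stopping time]\label{thm:random}
Let $x_1,\dots,x_n$ be i.i.d.\ from $\mu$, and let $y_i=f^*(x_i)$ for a nonconstant $f^*\in\calH$. Put $h_n=(\log n/n)^{1/p}$. With probability tending to one, the following hold simultaneously for all $\epsilon$ and $\lambda$.

(a) If $\epsilon\ge Ch_n$ or $k\le c/h_n$, then $\MSE(\fl)\le C(\epsilon^2+\lambda)$.

(b) Let $\exp(-n^{1/(12p)})\le\epsilon\le ch_n$ and $\Lambda=\log(h_n/\epsilon)$. If $k\ge C\Lambda(\log n)/h_n$, then
\[
\exp\big(c\,kh_n/\Lambda\big)\le\MSE(\fl)\le\exp\big(C\,kh_n\Lambda\big).
\]

(c) Standard regression $(\epsilon=0)$ satisfies $\MSE(\fl)\le C(\lambda+e^{-c/h_n})$. This includes the minimum-norm interpolant, with $\lambda=0$.
\end{thm}

\textbf{Outline of the proof}
For the radii in (b), the sample contains a pair to which Theorem~\ref{thm:pair} applies. In (a), either the attack sets cover the sphere or the effective degree is too low to resolve the holes between them. In both cases the training loss controls the test error.

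\subsection{Limiting formula on the circle}
Let $p=1$ and identify $\Sp$ with $\mathbb R/2\pi\mathbb Z$. Suppose that the arcs $B_i$ are disjoint and that the labels are not all equal. Put $E=\bigcup_iB_i$. We treat two cases:
\begin{itemize}
\item $\alpha_j^{1/j}\to e^{-2a}$ with $0<a<\infty$, where we take $\psi(s)=s$. An example is $(1+\gamma\|x-x'\|^2)^{-1}$.
\item $K$ is Gaussian, where we set $a=\infty$.
\end{itemize}
Functions in $\calH$ are holomorphic on $\Omega=\{z\in\mathbb C/2\pi\mathbb Z:|\im z|<a\}$. Let $g$ be the continuous function on $\Omega$ that vanishes on $E$, is harmonic on $\Omega\setminus E$, and satisfies
\[
g(z)\to\tfrac12\ \text{ as }|\im z|\to a\quad(a<\infty),
\qquad\qquad
g(z)=|\im z|+O(1)\quad(a=\infty).
\]
We call $g$ the Green function of $E$. For finite $a$, $2g$ is the harmonic measure of $\partial\Omega$ in $\Omega\setminus E$.

The proof shows that $g$ is strictly concave on each gap between consecutive arcs, so each gap has a unique \emph{peak}. The peaks cut the circle into $n$ cells. Let $Y$ be the step function equal to $y_i$ on the cell containing $B_i$. Let $g_{\max}$ be the height of the highest peak, and let $g_*$ be the height of the lowest peak that separates two different labels.

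\begin{thm}[Limiting formula at a fixed radius]\label{thm:circle}
As $\lambda\to0$,
\begin{equation}\label{eq:limit}
\frac1k\log|\fl-Y|\longrightarrow g-g_*\qquad\text{in measure on }\Sp,
\end{equation}
and the left side is at most $g-g_*+o(1)$ uniformly. Hence $\fl\to Y$ on $\{g<g_*\}$, and $|\fl|\to\infty$ in measure on $\{g>g_*\}$. Moreover,
\[
\calL(\fl)=e^{-(2g_*+o(1))k},\qquad\text{and}\qquad
\MSE(\fl)=e^{(2g_{\max}-2g_*+o(1))k}\quad\text{if }g_{\max}>g_*.
\]
\end{thm}

\textbf{Outline of the proof}
An explicit competitor bounds the loss, and the maximum principle turns this into $|\fl'|\le e^{k(g-g_*+o(1))}$. If this bound were not asymptotically an equality, the strong maximum principle would make $\fl'$ exponentially small throughout the gap that defines $g_*$. The estimator could then not pass from one label to the other.

\subsection{Discussion}
\textbf{Learning followed by divergence}
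Throughout the range of radii in Theorem~\ref{thm:random}(b), the choice $\lambda=\epsilon^2$ falls under part (a). So the test error drops to $O(\epsilon^2)$ by time $\epsilon^{-2}$ and later tends to infinity, while the training loss keeps decreasing. This supports the choice $\lambda\asymp\epsilon^2$ of \cite{ZL} well outside their limit.

\textbf{When to stop}
For polynomially small radii and the kernels listed in Section~\ref{sec:background}, the onset of divergence satisfies $\log t=n^{1/p+o(1)}$. The safe window is therefore very long for large samples in low dimension. For a radius that does not depend on $n$, enough data removes the divergence altogether.

\textbf{The price of a smaller training loss}
On the circle, if $g_{\max}>g_*$, then
\[
\MSE(\fl)=\calL(\fl)^{-(g_{\max}/g_*-1)+o(1)}.
\]
The exponent depends on the labels only through which neighbors differ. For the Gaussian kernel it does not depend on the bandwidth.

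\section{Special cases}\label{sec:examples}
\subsection{A two-point example}
Take the Gaussian kernel on the circle and two inputs $\pm r/2$ with different labels, where $2\epsilon<r<\pi$. This is a fixed-radius counterpart of the two-point example in \cite{ZL}. Put $b=\cos(r/2)\cos\epsilon$. The set $E$ is the preimage under the cosine of an interval centered at $b$. Composing the Green function of this interval with the cosine gives
\[
g(\theta)=\operatorname{arccosh}\frac{|\cos\theta-b|}{\sin(r/2)\sin\epsilon}\quad(\theta\notin E),
\qquad g_*=g(0),\qquad g_{\max}=g(\pi).
\]
The estimator converges where $\cos\theta>2b-1$ and $\theta\neq0$. It diverges in measure where $\cos\theta<2b-1$. Since $2b-1>\cos r$, it diverges on the whole circle outside an arc of length $2r$, however small the radius and the label difference are.

\subsection{Equally spaced inputs}
For equally spaced inputs on the circle with disjoint attack sets, symmetry puts the peaks at the midpoints and gives them equal heights. By Theorem~\ref{thm:circle}, $\fl$ converges to the nearest-neighbor rule away from the midpoints. Divergence on a set of fixed positive measure thus requires some irregularity of the design. Random sampling supplies it.

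\subsection{Kernels of finite smoothness}\label{sec:finite}
A smoothness assumption on the kernel is also needed. If $\alpha_j\ge c(1+j)^{-C}$, as for the Laplace kernel, then $\calH$ contains $C^\infty(\Sp)$ and plateaus can be fitted exactly.

\begin{prop}\label{prop:finite}
If $C^\infty(\Sp)\subset\calH$, then for every data set and every radius the adversarial estimators satisfy $\sup_{\lambda>0}\|\fl\|_\calH<\infty$.
\end{prop}

\section{Conclusion}\label{sec:conclusion}
With an analytic kernel, adversarial training and bounded noise augmentation can turn a problem that standard interpolation solves almost exactly into one with unbounded test error. The cause is the attempt to fit plateaus on irregularly placed attack sets. Early stopping prevents it, and so does a radius large enough to cover the input space.

Three questions remain open here. The critical radius is determined only up to a constant. The exact formula is proved only on the circle with disjoint attack sets. Finally, the constants depend on $p$, so the results do not address dimensions that grow with $n$.

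\section{Proof}\label{sec:proof}
The first lemma contains all that is used about the estimators. It does not need Assumption~\ref{ass}.

\begin{lemma}\label{lem:est}
For $f=\fl$ and every $q\in\calH$,
\begin{align}
\calL(f)+\tfrac\lambda4\|f\|_\calH^2&\le\calL(q)+\lambda\|q\|_\calH^2,\label{eq:P1}\\
\calL(f)&\le\calL(f-q)+2\sqrt\lambda\,\|q\|_\calH.\label{eq:P2}
\end{align}
In particular, $\calL(f)\le1$ and $\|f\|_\calH\le2\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
The loss is convex and continuous on $\calH$, and $\calL(0)\le1$. For the ridge estimator, \eqref{eq:P1} holds by definition. Also $-2\lambda f\in\partial\calL(f)$ and $\lambda\|f\|_\calH^2\le1$, which gives \eqref{eq:P2}.

For the flow we use the standard facts \cite[Theorems 3.1 and 3.2]{brezis}: it exists, its right derivative lies in $-\partial\calL(f_t)$ and has nonincreasing norm, and $\frac{d}{dt}\calL(f_t)=-\|\dot f_t\|_\calH^2$. Hence $t\|\dot f_t\|_\calH^2\le1$, which gives \eqref{eq:P2}. Integrating $\frac12\frac d{dt}\|f_t-q\|_\calH^2\le\calL(q)-\calL(f_t)$ gives
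\[
\calL(f)+\tfrac\lambda2\|f-q\|_\calH^2\le\calL(q)+\tfrac\lambda2\|q\|_\calH^2 .
\]
Now use $\|f-q\|_\calH^2\ge\frac12\|f\|_\calH^2-\|q\|_\calH^2$.
\end{proof}

Let $\Pi_D$ be the orthogonal projection in $L^2(\sigma)$ onto polynomials of degree at most $D$.

\begin{lemma}\label{lem:kernel}
(a) For $D\ge1$, $\|f-\Pi_Df\|_{C^1}\le Ce^{-c\psi(D)}\|f\|_\calH$. Moreover, there is $C_1$ such that $\|f-\Pi_{C_1k}f\|_{C^1}\le\lambda^2\|f\|_\calH$. For $f=\fl$ this is at most $\lambda$.

(b) There is $c_1>0$ such that $\|q\|_\calH\le C\lambda^{-1/4}\|q\|_\infty$ for every polynomial $q$ of degree at most $c_1k$.
\end{lemma}
\begin{proof}
The addition formula and Bernstein's inequality give $\|f_{(j)}\|_{C^1}\le Cj^p\sqrt{\alpha_j}\,\|f\|_\calH$ for $j\geq1$. For $j>D$ we have $\sqrt{\alpha_j}\le Ce^{-c\psi(D)}e^{-cj}$. Summing over $j$ and using $\psi(C_1k)\ge C_1\log(1/\lambda)$ proves (a). For $j\le c_1k$ with $c_1\le1$, we have $\alpha_j^{-1/2}\le Ce^{C\psi(c_1k)}\le C\lambda^{-Cc_1}$. This proves (b).
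\end{proof}

We use local coordinates at a point $x\in\Sp$. For $z\in\Sp$, put $w=z-\langle z,x\rangle x\in x^\perp$, so that $|w|=\sin d(x,z)$. A polynomial in $w$ is also a polynomial in $z$, of no larger degree. For a unit vector $u\perp x$ and complex $|\zeta|\le\frac12$, put $\gamma_u(\zeta)=\zeta u+\sqrt{1-\zeta^2}\,x$. If $P$ has degree at most $D$, then $P(\gamma_u(\zeta))$ is a trigonometric polynomial of degree at most $D$ evaluated at $\arcsin\zeta$. Since $|\arcsin\zeta|\le2|\zeta|$,
\begin{equation}\label{eq:growth}
|P(\gamma_u(\zeta))|\le e^{2D|\zeta|}\|P\|_\infty .
\end{equation}
Now let $G$ be real analytic near $x$, and suppose that each $G\circ\gamma_u$ is holomorphic and bounded by $A$ on $|\zeta|\le R$. By Cauchy's estimate, the homogeneous Taylor terms of $G$ in $w$ satisfy
\begin{equation}\label{eq:taylor}
|G_l(w)|\le A(|w|/R)^l\quad\text{for all }w\in x^\perp,
\end{equation}
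and they sum to $G$ on the cap around $x$ where $|w|<R$.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Let $P$ have degree at most $D$, let $0<\epsilon\le r\le1/32$, and let $d(z,x_i)\le r$. For every integer $j\ge1$,
\[
|P(z)|\le C(8r/\epsilon)^j\|P\|_{L^2(\nu_i)}+C2^{-j}e^{32Dr}\|P\|_\infty .
\]
\end{lemma}
\begin{proof}
Use coordinates at $x_i$. Put $A=e^{32Dr}\|P\|_\infty$ and $T=\sum_{l<j}P_l$. By \eqref{eq:growth} and \eqref{eq:taylor} with $R=16r$, we have $|P-T|\le2A(|w|/16r)^j$ on $B(x_i,r)$.

In these coordinates, $\nu_i$ is comparable to the uniform distribution on the ball $|w|\le\sin\epsilon$. Nikolskii's inequality on a ball gives $\sup_{B_i}|T|\le Cj^p\|T\|_{L^2(\nu_i)}$. Chebyshev's growth bound on a line through the origin gives $|T(z)|\le(4r/\epsilon)^j\sup_{B_i}|T|$. Therefore
\[
|P(z)|\le Cj^p(4r/\epsilon)^j\Big(\|P\|_{L^2(\nu_i)}+2A(\epsilon/16r)^j\Big)+2A\,16^{-j}.
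\]
Finally, $j^p\le C2^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Write $f=\fl$ and $r=d(x_1,x_2)$, and put
\[
D=C_1k,\qquad P=\Pi_Df,\qquad A=e^{32Dr}(\|P\|_\infty+1),\qquad R=r/10 .
\]
Then $\|f-P\|_\infty\le\lambda$. The constants below do not depend on $c_0$ and $C_0$, provided that $c_0$ is small and $C_0$ is large.

\textbf{Step 1: a cutoff polynomial.}
Use coordinates at $x_1$. Write $\theta=d(x,x_1)$ and $s(x)=\max(1,\theta/R)$. Put $N=\lceil20/h\rceil$ and $b=1+\lceil\log(h/\epsilon)\rceil$, and define
\[
\xi(x)=\frac{\langle x-x_2,x_1-x_2\rangle}{\|x_1-x_2\|^2},\qquad
F(x)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2,\qquad
\phi=\xi F^b .
\]
The Fej\'er kernel $F$ is a polynomial of degree $N-1$ in $\langle x,x_1\rangle$, so $\deg\phi\le C/\eta$. We claim that
\begin{align}
&\tfrac13\le|\phi(\gamma_u(\zeta))|\le3&&\text{for all $u$ and }|\zeta|\le R,\label{eq:phi1}\\
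&s|\phi|\le C(h/r)^2&&\text{on }\Sp,\label{eq:phi2}\\
&s|\phi|\le C\epsilon/r&&\text{on }B_i\text{ for }i\ge2.\label{eq:phi3}
\end{align}

For \eqref{eq:phi1}, note that $\xi(x_1)=F(x_1)=1$. From $\|\gamma_u(\zeta)-x_1\|\le2|\zeta|$ and $\|x_1-x_2\|\ge2r/\pi$ we get $|\xi-1|\le\frac13$ on the disc. By \eqref{eq:growth} and the Schwarz lemma on $|\zeta|\le1/N$, we have $|F-1|\le9N|\zeta|\le Cr/h$. Hence $|F^b-1|\le e^{Cr/\eta}-1\le\frac13$.

On $\Sp$ we have $|\xi|\le1+2\theta/r$ and $0\le F\le\min\{1,(h/6\theta)^2\}$. So $s|\xi|F\le C(h/r)^2$, which gives \eqref{eq:phi2}. On $B_i$ with $i\ge3$ we have $\theta\ge h/2$, so $F\le e^{-2}$ and $F^{b-1}\le(\epsilon/h)^2$. On $B_2$ we have $s\le20$ and $|\xi|\le2\epsilon/r$. These bounds give \eqref{eq:phi3}.

\textbf{Step 2: a correction that acts on one attack set.}
Let $j=\lfloor c_2\eta k/4\rfloor$ and $m=4j$, where $c_2\le1/12$ is a small constant. We have $j\ge1$ when $C_0$ is large. Define
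\[
G=(P-y_1)\phi^{-m},\qquad q=\phi^m\sum_{l<m}G_l .
\]
Then $q$ is a polynomial of degree at most $Cm/\eta$. We fix $c_2$ so that this is at most $c_1k$.

By \eqref{eq:growth}, \eqref{eq:taylor} and \eqref{eq:phi1}, we have $|G_l(w)|\le3^mA(|w|/R)^l$. Consequently
\[
|P-y_1-q|\le2A(9\epsilon/R)^m\ \text{ on }B_1,\qquad
|q|\le A(6s|\phi|)^m\ \text{ on }\Sp .
\]
So there is $C_2\ge1$ such that, with $\delta=A(C_2\epsilon/r)^m$,
\begin{equation}\label{eq:q}
|P-y_1-q|\le\delta\ \text{ on }B_1,\qquad|q|\le\delta\ \text{ on }B_i\quad(i\ge2).
\end{equation}
Since $m\log(h/\epsilon)\le c_2hk\le k/12$, we have $\lambda^{1/4}\le e^{-k/4}\le(\epsilon/h)^{3m}$. In particular $\lambda\le\delta$. Lemma~\ref{lem:kernel}(b), \eqref{eq:phi2} and $r\ge C_0\epsilon$ now give
\begin{equation}\label{eq:qnorm}
2\sqrt\lambda\,\|q\|_\calH\le C\lambda^{1/4}A(Ch/r)^{2m}\le\lambda^{1/4}A(h/\epsilon)^{2m}\le\delta .
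\end{equation}

\textbf{Step 3: the residual on $B_1$ is small.}
For both losses, $\sqrt{\ell_i(f)}$ is a seminorm of $y_i-f$ that lies between the $L^2(\nu_i)$ norm and the supremum on $B_i$. Multiply \eqref{eq:P2} by $n$, and apply \eqref{eq:q} and \eqref{eq:qnorm}:
\[
\ell_1(f)\le(\delta+\lambda)^2+\sum_{i\ge2}\Big(2\delta\sqrt{\ell_i(f)}+\delta^2\Big)+n\delta .
\]
Here $\sum_i\sqrt{\ell_i(f)}\le n$, because $\calL(f)\le1$. Take $C_0\ge16C_2^2$. Then both $\delta$ and $\delta^2$ are at most $A^2(C_2\epsilon/r)^m$, and so
\[
\|P-y_1\|_{L^2(\nu_1)}\le4\sqrt n\,A\,(C_2\epsilon/r)^{2j}.
\]

\textbf{Step 4: the two plateaus conflict.}
Apply Lemma~\ref{lem:prop} to $P-y_1$. Since $(8r/\epsilon)(C_2\epsilon/r)^2\le\frac12$,
\[
|P-y_1|\le C\sqrt n\,A\,2^{-j}\quad\text{on }B(x_1,r).
\]
The hypotheses are symmetric in the two points, so the same bound holds for $|P-y_2|$ on $B(x_2,r)$. Both caps contain $x_2$. Hence
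\[
|y_1-y_2|\le C\sqrt n\,2^{-j}e^{32C_1kr}(\|P\|_\infty+1).
\]
Choose $c_0$ small relative to $c_2/C_1$, and then $C_0$ large. The assumptions $r\le c_0\eta$ and $\eta k\ge C_0\log(2n/|y_1-y_2|)$ then give $\|P\|_\infty\ge e^{4c_3\eta k}$ for a constant $c_3>0$.

\textbf{Step 5: from the maximum to a set of positive measure.}
We use the trigonometric Remez inequality \cite[Theorem 5.1.2]{BE}: a trigonometric polynomial of degree at most $D$ that is bounded by $1$ outside a set of length $v\le\pi/2$ is bounded by $e^{4Dv}$ everywhere. It follows that, on every great circle through a maximum point of $|P|$, the set where $|P|>e^{2c_3\eta k}$ has length at least $c\eta$. Integration in polar coordinates gives $\sigma\{|P|>e^{2c_3\eta k}\}\ge c\eta^p$. On this set $|f|\ge|P|-\lambda\ge e^{c_3\eta k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply Chernoff's bound and a union bound over an $h_n$-net of centers and over dyadic radii. This gives a constant $C_3$ such that, with probability tending to one,
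\begin{equation}\label{eq:cover}
\text{every cap of radius }s\in[C_3h_n,1]\text{ contains at least }cns^p\text{ inputs.}
\end{equation}
We work on this event. Put $f=\fl$ and $\nu=\frac1n\sum_i\nu_i$.

\textbf{Parts (a) and (c).}
Since $f^*$ is Lipschitz, $\calL(f^*)\le C\epsilon^2$. By \eqref{eq:P1} with $q=f^*$,
\begin{equation}\label{eq:nu}
\|f-f^*\|_{L^2(\nu)}^2\le2\calL(f)+2\calL(f^*)\le C(\epsilon^2+\lambda).
\end{equation}
If $\epsilon\ge C_3h_n$, then \eqref{eq:cover} gives $\nu\ge c\sigma$, and (a) follows.

Now let $0\le\epsilon\le C_3h_n$ and $s=2C_3h_n$. Then $\nu(B(x,s))\ge cs^p$ for all $x$. For a polynomial $P$ of degree at most $D$, this gives
\[
P(x)^2\le Cs^{-p}\int_{B(x,s)}P^2\,d\nu+2s^2\sup_{B(x,s)}|\nabla P|^2 .
\]
By Sobolev embedding at scale $s$, the last term is at most $C\sum_{l=1}^{p+1}s^{2l-p}\int_{B(x,2s)}|\nabla^lP|^2d\sigma$. Integrate over $x$ and use $\|\nabla^lP\|_{L^2(\sigma)}\le CD^l\|P\|_{L^2(\sigma)}$. When $Ds$ is small, the derivative terms can be absorbed on the left. Thus
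\begin{equation}\label{eq:MZ}
\|P\|_{L^2(\sigma)}\le C\|P\|_{L^2(\nu)}\qquad\text{if }\deg P\le c_4/h_n .
\end{equation}
If $C_1k\le c_4/h_n$, apply this to $\Pi_{C_1k}(f-f^*)$, which is uniformly within $C\lambda$ of $f-f^*$. Together with \eqref{eq:nu}, this completes (a).

For $\epsilon=0$, \eqref{eq:P1} gives $\|f\|_\calH\le2\|f^*\|_\calH$. This bound and \eqref{eq:nu} also hold for the minimum-norm interpolant. So $\Pi_{c_4/h_n}(f-f^*)$ is uniformly within $Ce^{-c/h_n}$ of $f-f^*$, and \eqref{eq:MZ} proves (c).

\textbf{The upper bound in (b).}
Let $P=\Pi_{C_1k}f$ and $r=C_3h_n$. A maximum point of $|P|$ lies within distance $r$ of some $x_i$, and $\|P\|_{L^2(\nu_i)}\le\sqrt n+2$. Apply Lemma~\ref{lem:prop} with $j=\lceil C(kr+1)\rceil$, so that its last term is at most $\frac12\|P\|_\infty$. Since $kh_n\ge\log n$,
\[
\|P\|_\infty\le C\sqrt n\,(8r/\epsilon)^j\le e^{Ckh_n\Lambda}.
\]

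\textbf{The lower bound in (b).}
Let $h=c_5h_n$ with $c_5$ small. Fix an open set on which $|\nabla f^*|\ge c$. Inside it choose at least $ch^{-p}$ disjoint caps $U_l=B(z_l,2h)$.

Let $\varrho\in[h_nn^{-1/(10p)},h/2]$ be a power of two. Let $U_l'$ and $U_l''$ be the caps of radius $\varrho/10$ centered at $z_l$ and at the point a distance $\varrho$ from $z_l$ in the direction $\nabla f^*(z_l)$. Let $\mathcal A_l$ be the event that $U_l$ contains exactly two inputs, one in $U_l'$ and one in $U_l''$. For large $n$, on this event the two inputs are at a distance in $[0.8\varrho,1.2\varrho]$, their labels differ by at least $c\varrho$, and every other input is at distance at least $h$ from both.

If $c_5$ is small enough, then
\[
\Pr(\mathcal A_l)=n(n-1)\mu(U_l')\mu(U_l'')(1-\mu(U_l))^{n-2}\ge c\,n^{-1/5}n^{-1/4}.
\]
So the number $Z$ of events $\mathcal A_l$ that occur has $\mathbb EZ\ge\sqrt n$ for large $n$. For $l\ne l'$, the multinomial formula and the inequality $1-u-v\le(1-u)(1-v)$ give
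\[
\Pr(\mathcal A_l\cap\mathcal A_{l'})\le(1+Ch^p)\Pr(\mathcal A_l)\Pr(\mathcal A_{l'}).
\]
By Chebyshev's inequality, $\Pr(Z=0)\le n^{-1/2}+Ch^p$. There are $O(\log n)$ values of $\varrho$. Hence, with probability tending to one, such a pair exists for each of them.

Given $\epsilon$ as in (b), put $\eta=h/\log(h/\epsilon)\ge c_5h_n/\Lambda$, and choose a power of two $\varrho\in[c_0\eta/4,c_0\eta/2]$. It lies in the range above for large $n$, because $\Lambda\le n^{1/(12p)}$. Also $0.8\varrho\ge C_0\epsilon$ once $h/\epsilon$ exceeds a large constant. The label difference is at least $n^{-2}$, and $\eta k\ge C\log n$. Thus Theorem~\ref{thm:pair} applies. Since $\eta^p\ge n^{-2}$,
\[
\MSE(f)\ge c\eta^p(e^{c\eta k}-1)^2\ge e^{ckh_n/\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
We use the following facts \cite[Theorems 3.2.12 and 3.2.13]{hormander}. On a connected open set, a sequence of subharmonic functions that is locally bounded above has a subsequence that either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function $u$. In the second case, the upper limit of the suprema over a compact set is at most the supremum of $u$ there (Hartogs' lemma). Also, the integrals over a compact line segment converge to that of $u$, since length measure has a continuous potential.

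\textbf{Step 1: the shape of $g$.}
Define
\[
S(z)=\prod_{l\in\mathbb Z}\tanh^2\frac{\pi(z+2\pi l)}{4a}\quad(a<\infty),
\qquad S(z)=\sin^2\frac z2\quad(a=\infty).
\]
This function is periodic and holomorphic for $|\im z|<2a$, and it vanishes there only on $2\pi\mathbb Z$. For finite $a$, it has modulus one on $|\im z|=a$. The function $g$ is subharmonic on $\Omega$, and its Riesz representation is
\begin{equation}\label{eq:riesz}
g(z)=g_0+\int_E\log|S(z-v)|\,d\rho(v),
\end{equation}
for a constant $g_0$ and a finite positive measure $\rho$. For $a=\infty$, the growth of $g$ gives $\rho(E)=1$. For finite $a$, the formula extends $g$ to $|\im z|<2a$.

The function $\log|S|$ is strictly concave on $(0,2\pi)$, and $|S(x+iy)|$ increases with $|y|$. So $g$ is strictly concave on each gap and increases with $|\im z|$. Extend $Y$ by $Y(z)=Y(\re z)$. For $\tau<g_*$, the compact set $\{g\le\tau\}$ misses every vertical line across which $Y$ jumps. Hence $Y$ is holomorphic near this set.

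\textbf{Step 2: a competitor.}
Fix $\vartheta\in(0,1)$ and a regular value $\tau\in(0,g_*)$ of $g$. Choose $N=\lfloor\vartheta k\rho(E)\rfloor$ points $v_l\in E$ whose empirical distribution tends to $\rho/\rho(E)$. Put $W(z)=e^{\vartheta kg_0}\prod_lS(z-v_l)$. By \eqref{eq:riesz}, $k^{-1}\log|W|\to\vartheta g$ locally uniformly off $E$. By the maximum principle, $|W|\le e^{o(k)}$ on $E$. With $\Gamma=\partial\{g<\tau\}$ positively oriented, define
\[
Q(z)=\frac1{4\pi i}\int_\Gamma Y(\zeta)\Big(1-\frac{W(z)}{W(\zeta)}\Big)\cot\frac{\zeta-z}2\,d\zeta .
\]
The singularity at $\zeta=z$ is removable, so $Q$ is periodic and holomorphic for $|\im z|<2a$. By symmetry it is real on $\Sp$. Cauchy's formula gives $|Q-Y|\le e^{-\vartheta\tau k+o(k)}$ on $E$.

For finite $a$, choose $a'>a$ so close to $a$ that $\vartheta g\le\frac12$ on $|\im z|=a'$. On these lines $|Q|\le e^{k/2-\vartheta\tau k+o(k)}$. Shifting the contour to them to bound the Fourier coefficients gives $\sqrt\lambda\,\|Q\|_\calH\le e^{-\vartheta\tau k+o(k)}$.

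For $a=\infty$, $Q$ is a trigonometric polynomial of degree at most $\vartheta k$, with $\|Q\|_\infty\le e^{O(k)}$. So $\sqrt\lambda\,\|Q\|_\calH\le\lambda^{(1-\vartheta)/2-o(1)}$, which decays faster than any exponential in $k$.

Apply \eqref{eq:P1} with $q=Q$, and then let $\vartheta\to1$ and $\tau\to g_*$. For $f=\fl$ we obtain
\begin{equation}\label{eq:energy}
\calL(f)+\lambda\|f\|_\calH^2\le e^{-2g_*k+o(k)}.
\end{equation}

\textbf{Step 3: upper bounds.}
By the Markov and Nikolskii inequalities on a fixed arc \cite{BE}, the $C^1$ norm of a trigonometric polynomial of degree $D\geq1$ on that arc is at most $CD^3$ times its $L^2$ norm there. Applying this to $\Pi_{C_1k}f-y_i$ gives
\begin{equation}\label{eq:onE}
\sup_E\big(|f-Y|+|f'|\big)\le Ck^3\big(\sqrt{\calL(f)}+\lambda\big)\le e^{-g_*k+o(k)}.
\end{equation}
The term $\lambda$ is exponentially smaller than $e^{-g_*k}$. Indeed, $g_*<\frac12$ and $\lambda=e^{-k}$ for finite $a$, while $k^{-1}\log\lambda\to-\infty$ for $a=\infty$.

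We claim that, locally uniformly on $\Omega$,
\begin{equation}\label{eq:upper}
u_\lambda:=k^{-1}\log|f'|\le g-g_*+o(1).
\end{equation}
Fix $\delta>0$. For finite $a$, choose $a''<a$ with $g\ge\frac12-\delta$ on $|\im z|=a''$. On these lines, \eqref{eq:energy} gives $|f'|\le C\|f\|_\calH\le e^{(1/2-g_*)k+o(k)}$. The maximum principle on $\{|\im z|<a''\}\setminus E$ then gives $u_\lambda-g\le-g_*+\delta+o(1)$.

For $a=\infty$, put $P=\Pi_{(1+\delta)k}f$. The Fourier coefficients of $f$ of order $j>(1+\delta)k$ are at most $2\sqrt{\alpha_j/\lambda}\le e^{-c_\delta j\log j}$ for large $k$. So, on compact subsets of $\Omega$, $f'-P'$ decays faster than any exponential in $k$. The maximum principle gives $|P'|\le e^{(1+\delta)kg}\sup_E|P'|$. Letting $\delta\to0$ proves \eqref{eq:upper} in both cases.

Let $V_i\subset\Omega$ be the open vertical strip over the cell of $B_i$. Any point $z\in\overline{V_i}\cap\Omega$ can be reached from $B_i$ by a horizontal segment followed by a vertical one. By Step 1, $g\le g(z)$ along this path. Integrating \eqref{eq:upper} and using \eqref{eq:onE} gives
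\begin{equation}\label{eq:upper2}
v_\lambda:=k^{-1}\log|f-y_i|\le g-g_*+o(1)
\end{equation}
locally uniformly on $\overline{V_i}\cap\Omega$. This proves the uniform upper bound in the theorem.

\textbf{Step 4: equality.}
Let $u$ be a subsequential limit of $u_\lambda$, possibly $-\infty$. On the connected set $\Omega\setminus E$, the function $u-g+g_*$ is subharmonic and nonpositive. So it is either identically zero or everywhere negative.

Suppose that it is negative. Let $I$ be the closure of a gap that separates different labels and has peak height $g_*$. Then $u<g-g_*\le0$ in the interior of $I$, and $u\le-g_*$ at its endpoints. By upper semicontinuity and Hartogs' lemma, $\sup_I|f'|\to0$ along the subsequence. But \eqref{eq:onE} shows that $\int_If'$ tends to the nonzero label difference. This contradiction proves that $u_\lambda\to g-g_*$ in $L^1_{\rm loc}(\Omega)$.

Next, let $v$ be a subsequential limit of $v_\lambda$ on $V_i$, possibly $-\infty$. Suppose that $v(z_0)<g(z_0)-g_*$ at some point. By Hartogs' lemma, for some $\delta>0$ we eventually have $v_\lambda\le g(z_0)-g_*-2\delta$ on a disc around $z_0$. Cauchy's estimate gives $u_\lambda\le g(z_0)-g_*-\delta$ on a smaller disc, which contradicts the limit of $u_\lambda$. Hence $v_\lambda\to g-g_*$ in $L^1_{\rm loc}(V_i)$.

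The integrals of $v_\lambda$ over compact real segments in $V_i$ therefore converge to those of $g-g_*$. With the one-sided bound \eqref{eq:upper2}, this gives $L^1$ convergence on each segment, and \eqref{eq:limit} follows.

\textbf{Step 5: the exponents.}
Suppose that $g_{\max}>g_*$. Since $Y$ and $f^*$ are bounded, \eqref{eq:upper2} gives the upper bound for $\MSE(f)$, and \eqref{eq:limit} near the highest peak gives the lower bound.

The upper bound for $\calL(f)$ is \eqref{eq:energy}. Suppose that $\calL(f)\le e^{-2(g_*+\delta)k}$ along a subsequence, for some small $\delta>0$. Then the first inequality in \eqref{eq:onE} gives $u_\lambda\le-g_*-\delta+o(1)$ on $E$. This contradicts $\int_Eu_\lambda\to\int_E(g-g_*)=-g_*|E|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $r_1,\dots,r_n\ge0$ minimize $\sum_ir_i^2$ subject to $r_i+r_j\ge|y_i-y_j|$ whenever $B_i\cap B_j\ne\emptyset$. For every $f$, the numbers $\sqrt{\ell_i(f)}$ satisfy these constraints. So $\calL(f)\ge\frac1n\sum_ir_i^2$.

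For each $x$, the intervals $[y_i-r_i,y_i+r_i]$ with $x\in B_i$ intersect pairwise, so they have a common point $b_x$. Choose a neighborhood of $x$ that meets only those caps that contain $x$. Gluing the constants $b_x$ with a smooth partition of unity gives $q\in C^\infty(\Sp)$ with $|q-y_i|\le r_i$ on each $B_i$. Thus $q$ minimizes $\calL$, and \eqref{eq:P1} gives $\|\fl\|_\calH\le2\|q\|_\calH$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bss} H.-P. Blatt, E. B. Saff, and M. Simkani, \emph{Jentzsch--Szeg\H{o} type theorems for the zeros of best approximants}, J. London Math. Soc., 38 (1988).
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{ding} L. Ding, T. Hu, J. Jiang, D. Li, W. Wang, and Y. Yao, \emph{Random smoothing regularization in kernel gradient descent learning}, arXiv:2305.03531, 2023.
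\bibitem{donhauser} K. Donhauser, A. \c{T}ifrea, M. Aerni, R. Heckel, and F. Yang, \emph{Interpolation can hurt robust generalization even when there is no noise}, arXiv:2108.02883, 2021.
\bibitem{fu} S. Fu and D. Wang, \emph{Theoretical analysis of robust overfitting for wide DNNs: An NTK approach}, arXiv:2310.06112, 2023.
\bibitem{fuchs} W. H. J. Fuchs, \emph{On the degree of Chebyshev approximation on sets with several components}, Izv. Akad. Nauk Armyan. SSR, 13 (1978).
\bibitem{hao} Y. Hao and T. Zhang, \emph{The surprising harmfulness of benign overfitting for adversarial robustness}, arXiv:2401.12236, 2024.
\bibitem{hormander} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.
\bibitem{hou} Y. Hou, \emph{Adversarial robustness of NTK neural networks}, arXiv:2604.25965, 2026.
\bibitem{kovrijkine} O. Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc., 129 (2001).
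\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, ICLR, 2018.
\bibitem{mallinar} N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran, \emph{Benign, tempered, or catastrophic: A taxonomy of overfitting}, NeurIPS, 2022.
\bibitem{peng} J. Peng, \emph{On optimality of adversarial training for shallow ReLU networks in regression}, arXiv:2612.32116, 2026.
\bibitem{pengyang} J. Peng and Y. Yang, \emph{On damage of interpolation to adversarial robustness in regression}, arXiv:2601.16070, 2026.
\bibitem{plattedriscoll} R. B. Platte and T. A. Driscoll, \emph{Polynomials and potential theory for Gaussian radial basis function interpolation}, SIAM J. Numer. Anal., 43 (2005).
\bibitem{ptk} R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, \emph{Impossibility of fast stable approximation of analytic functions from equispaced samples}, SIAM Rev., 53 (2011).
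\bibitem{ribeiro} A. H. Ribeiro, D. V\"avinggren, D. Zachariah, T. B. Sch\"on, and F. Bach, \emph{Kernel learning with adversarial features: Numerical efficiency and adaptive regularization}, arXiv:2510.20883, 2025.
\bibitem{rice} L. Rice, E. Wong, and J. Z. Kolter, \emph{Overfitting in adversarially robust deep learning}, ICML, 2020.
\bibitem{walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed., AMS, 1969.
\bibitem{ZL} T. Zhang and K. Li, \emph{Understanding overfitting in adversarial training via kernel regression}, arXiv:2304.06326, 2023.
\end{thebibliography}
\end{document}
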